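# A short proof of the regression error asymmetry between cause and effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Blöbaum, Janzing, Washio, Shimizu and Schölkopf showed that, under an independence postulate and in the limit of small noise, the least-squares error of predicting a cause from its equally scaled effect is at least that of predicting the effect from the cause. We give a short, self-contained proof. Its key step is a single estimate showing that the inverse of the mechanism is an asymptotically optimal predictor of the cause. The definition of the derivative then gives the exact limit of the error ratio, and a tangent line gives both the inequality and its case of equality.

## 1 Introduction

To decide from observations which of two variables causes the other, one needs an asymmetry in their joint distribution. Some methods obtain it from the form of the structural equation (Shimizu et al., 2006; Hoyer et al., 2009). Others postulate that the slope of the mechanism is unrelated to the distribution of its input (Janzing et al., 2012). Blöbaum et al. (2018, 2019) deduce from a postulate of the second kind that, for small noise, it suffices to compare the two regression errors. Marx and Vreeken (2019) and Daniušis (2026) develop related criteria.

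The only proof of this error asymmetry theorem known to us is that of Blöbaum et al. (2019). It writes the anticausal error as an integral over the values of the effect, discards two boundary intervals, bounds the density of the effect, and passes to the limit pointwise using a second-order Taylor expansion. Two applications of the Cauchy–Schwarz inequality follow. The pointwise step, their Eqs. (17)–(18), also needs the convergence of the effect density and of the conditional noise variance at a fixed value of the effect. Neither this convergence nor the "only if" part of the equality clause is argued there.

Our proof builds on two earlier ideas. The first is to predict the cause with the inverse mechanism. Blöbaum et al. (2017) expanded the error of this predictor to first order for independent noise, and noted that their theorem does not cover the optimal predictor. The second is to exchange estimation of the signal for estimation of the noise, as Wu and Verdú (2011, 2012) do in their study of the minimum mean-square error (MMSE). For the identity mechanism and independent noise, the limit computed below is their *MMSE dimension*, and Lemma 1 corresponds to the known phenomenon that an absolutely continuous input has MMSE dimension one. Barletta et al. (2025) study pointwise versions of that limit. The continuity of shifts in $L^1$, on which our lemma rests, is classical.

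Combining these ideas has three benefits: 1) All conditional expectations are handled in mean square, so no pointwise limits of densities, density bounds, boundary terms or Taylor remainders occur. 2) Dependence between cause and noise requires no extra work. 3) The equality case comes with the inequality.

Section 2 fixes the setting. Section 3 contains the proof and a remark on the hypotheses, and Section 4 concludes.

## 2 Preliminaries

### 2.1 Problem setting and notation

The cause $C$ and the noise $N$ are real random variables with a joint density and with $\mathbb E[N|C]=0$. They may be dependent. For a mechanism $\phi$ and a noise level $\alpha>0$, the effect is

$$E_\alpha:=\phi(C)+\alpha N .$$

We write $\|X\|:=\mathbb E[X^2]^{1/2}$. The least-squares error of predicting $X$ from $Y$ is then

$$\mathbb E[\operatorname{Var}[X|Y]]=\|X-\mathbb E[X|Y]\|^2 .$$

### 2.2 General idea

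The predictor $\phi^{-1}(E_\alpha)$ misses $C$ by about $\alpha N/\phi'(C)$. A better predictor would have to recover part of $N/\phi'(C)$ from $E_\alpha$. We show that this becomes impossible as $\alpha\to0$, so that the error ratio tends to the second moment of $N/\phi'(C)$.

### 2.3 Assumptions

Each of the following is among the hypotheses of Blöbaum et al. (2019).

1. **Invertible function:** $\phi$ is an increasing, twice differentiable bijection of $[0,1]$, and $\phi^{-1}$ has a derivative bounded by a constant $L$.

2. **Compact supports:** The smallest and largest points of the support of $C$ are $0$ and $1$. Those of $N$ are $n_-<0$ and $n_+>0$. The rescaled effect is
$$\tilde E_\alpha:=\frac{E_\alpha-\alpha n_-}{s_\alpha},\qquad s_\alpha:=1+\alpha(n_+-n_-).$$

3. **Unit noise variance:** $\mathbb E[\operatorname{Var}[N|C]]=1$.

4. **Independence postulate:** With $w(c):=\operatorname{Var}[N|c]\,p_C(c)$,
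$$\int_0^1\phi'(c)\,w(c)\,dc=\int_0^1\phi'(c)\,dc\,\int_0^1w(c)\,dc .$$

Since $\mathbb E[N|C]=0$ and $\int_0^1\phi'(c)\,dc=1$, Assumptions 3 and 4 say that

$$\mathbb E[N^2]=1\qquad\text{and}\qquad\mathbb E[N^2\phi'(C)]=1. \tag{1}$$

## 3 Theory

### 3.1 Error asymmetry theorem

We begin with the fact that a slightly noisy observation does not help to predict the noise.

**Lemma 1 (Small noise cannot be predicted).** *Let $(U,N)$ have a joint density $q$ on $\mathbb R^2$. Let $Z=z(U,N)$ be bounded, with $\mathbb E[Z|U]=0$. Then*

$$\lim_{\alpha\to0}\big\|\mathbb E[Z|U+\alpha N]\big\|=0 .$$

**Proof:** Let $|Z|\le K$, and put $r:=zq\in L^1(\mathbb R^2)$. Write $\mathbb E[Z|U+\alpha N]=h_\alpha(U+\alpha N)$, where $h_\alpha:\mathbb R\to[-K,K]$ is a Borel function. Since $\mathbb E[Z|U]=0$, we have $\mathbb E[Zh_\alpha(U)]=0$. Therefore

$$
\begin{aligned}
\big\|\mathbb E[Z|U+\alpha N]\big\|^2
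&=\mathbb E[Zh_\alpha(U+\alpha N)]-\mathbb E[Zh_\alpha(U)]\\
&=\iint h_\alpha(u)\,\big(r(u-\alpha n,n)-r(u,n)\big)\,du\,dn\\
&\le K\iint\big|r(u-\alpha n,n)-r(u,n)\big|\,du\,dn .
\end{aligned}
$$

The last integral tends to zero for every $r\in L^1(\mathbb R^2)$. For continuous $r$ of compact support, this follows from uniform continuity. Such functions are dense in $L^1$, and replacing $r$ by $\tilde r$ changes the integral by at most $2\iint|r-\tilde r|$, whatever the value of $\alpha$. $\square$

Geometrically, adding the noise shears the $(u,n)$-plane, and a small shear hardly changes a density in $L^1$. This is why a density matters. If $U$ took finitely many values and $N$ were bounded, then $U+\alpha N$ would reveal $N$ exactly for small $\alpha$.

**Theorem 1 (Error asymmetry; Blöbaum et al., 2019).** *Under Assumptions 1–4,*

$$\lim_{\alpha\to0}\frac{\mathbb E[\operatorname{Var}[C|\tilde E_\alpha]]}{\mathbb E[\operatorname{Var}[\tilde E_\alpha|C]]}=\mathbb E\left[\frac{N^2}{\phi'(C)^2}\right]\ge1 .$$

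*Equality holds if and only if $\phi'=1$ on the support of $C$. In particular, when this support is $[0,1]$, equality holds if and only if $\phi$ is linear.*

**Proof:** Put $U:=\phi(C)$. Extend $\phi^{-1}$ to an $L$-Lipschitz function $g$ on $\mathbb R$, constant on each side of $[0,1]$. Almost surely $0<U<1$, so the definition of the derivative gives

$$Z_\alpha:=\frac{g(E_\alpha)-C}{\alpha}=\frac{g(U+\alpha N)-g(U)}{\alpha}\;\longrightarrow\;Z:=Ng'(U)=\frac{N}{\phi'(C)} .$$

As $|Z_\alpha|\le L|N|$, dominated convergence yields $\|Z_\alpha-Z\|\to0$.

The pair $(U,N)$ has the density $p_{C,N}(g(u),n)\,g'(u)$ on $(0,1)\times\mathbb R$. Moreover, $Z$ is bounded and $\mathbb E[Z|U]=g'(U)\,\mathbb E[N|C]=0$. Since conditional expectation does not increase the norm, Lemma 1 gives

$$\big\|\mathbb E[Z_\alpha|E_\alpha]\big\|\le\|Z_\alpha-Z\|+\big\|\mathbb E[Z|E_\alpha]\big\|\longrightarrow0 .$$

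From $C=g(E_\alpha)-\alpha Z_\alpha$ we get $\operatorname{Var}[C|\tilde E_\alpha]=\alpha^2\operatorname{Var}[Z_\alpha|E_\alpha]$. Assumption 3 gives $\mathbb E[\operatorname{Var}[\tilde E_\alpha|C]]=\alpha^2/s_\alpha^2$. Because $s_\alpha\to1$,

$$\frac{\mathbb E[\operatorname{Var}[C|\tilde E_\alpha]]}{\mathbb E[\operatorname{Var}[\tilde E_\alpha|C]]}=s_\alpha^2\,\big\|Z_\alpha-\mathbb E[Z_\alpha|E_\alpha]\big\|^2\longrightarrow\|Z\|^2 ,$$

which is the stated limit.

The strictly convex function $t\mapsto t^{-2}$ lies above its tangent at $1$. That is, $t^{-2}\ge3-2t$ for $t>0$, with equality only at $t=1$. By (1),

$$\mathbb E\left[\frac{N^2}{\phi'(C)^2}\right]\ge3\,\mathbb E[N^2]-2\,\mathbb E[N^2\phi'(C)]=1. \tag{2}$$

Since $N$ has a density, $N\neq0$ almost surely. Hence equality holds in (2) exactly when $\phi'(C)=1$ almost surely. As $\phi'$ is continuous, this means $\phi'=1$ on the support of $C$. When the support is $[0,1]$, it means $\phi(c)=c$, and this is the only linear function allowed by Assumption 1. $\square$

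### 3.2 Remark

Blöbaum et al. (2019) state that equality forces $\phi$ to be linear, without mentioning the support of $C$. Their second assumption prescribes the range of the conditional density $p_{N|c}$ for every $c$. If this is read as requiring $p_C>0$ on $[0,1]$, as Blöbaum et al. (2017) explicitly do, then Theorem 1 contains their full statement.

If the support may have gaps, linearity does not follow, and Theorem 1 gives the correct form of the clause. To see this, let $C$ be uniform on $[0,\frac15]\cup[\frac25,\frac35]\cup[\frac45,1]$, and let $N$ be independent of $C$ and uniform on $[-\sqrt3,\sqrt3]$. Take $\phi(c)=c+b(c)$, where $b$ is smooth, $|b'|\le\frac12$, and $b$ equals $0$ on the outer intervals and a small positive constant on the middle one. Then $\phi'(C)=1$ almost surely, so Assumptions 1–4 hold and the limit is $1$. Yet $\phi$ is not linear, even on the support of $C$.

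The proof also needs less than the original hypotheses. It uses no bound on the joint density and no common range for the conditional noise distributions. The second derivative of $\phi$ serves only to make $\phi'$ continuous. Finally, (2) shows that the inequality persists if "$=$" in Assumption 4 is weakened to "$\le$".

## 4 Conclusion

The error asymmetry theorem follows from three elementary facts. The error of the inverse mechanism, divided by $\alpha$, is a difference quotient. Its limit cannot be predicted from the effect as $\alpha\to0$, because small shears are continuous in $L^1$. The second moment of that limit is at least one, because $t^{-2}$ lies above its tangent. The independence postulate enters only in this last step.

## References

Barletta, L., Dytso, A., and Shamai, S. (2025). Estimation error: distribution and pointwise limits. arXiv:2501.11109.

Blöbaum, P., Washio, T., and Shimizu, S. (2017). Error asymmetry in causal and anticausal regression. *Behaviormetrika*, 44. arXiv:1610.03263.

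Blöbaum, P., Janzing, D., Washio, T., Shimizu, S., and Schölkopf, B. (2018). Cause-effect inference by comparing regression errors. In *International Conference on Artificial Intelligence and Statistics*.

Blöbaum, P., Janzing, D., Washio, T., Shimizu, S., and Schölkopf, B. (2019). Analysis of cause-effect inference by comparing regression errors. *PeerJ Computer Science*, 5:e169. arXiv:1802.06698.

Daniušis, P. (2026). Graph Dirichlet energy for fitting-free bivariate causal inference. arXiv:2610.21892.

Hoyer, P., Janzing, D., Mooij, J., Peters, J., and Schölkopf, B. (2009). Nonlinear causal discovery with additive noise models. In *Advances in Neural Information Processing Systems 21*.

Janzing, D., Mooij, J., Zhang, K., Lemeire, J., Zscheischler, J., Daniušis, P., Steudel, B., and Schölkopf, B. (2012). Information-geometric approach to inferring causal directions. *Artificial Intelligence*, 182–183:1–31.

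Marx, A. and Vreeken, J. (2019). Identifiability of cause and effect using regularized regression. In *ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*, 852–861.

Shimizu, S., Hoyer, P., Hyvärinen, A., and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7:2003–2030.

Wu, Y. and Verdú, S. (2011). MMSE dimension. *IEEE Transactions on Information Theory*, 57(8):4857–4879.

Wu, Y. and Verdú, S. (2012). Functional properties of minimum mean-square error and mutual information. *IEEE Transactions on Information Theory*, 58(3):1289–1301.
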